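\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{A Convexity Perspective on Strategic Litigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{strategic litigator} chooses cases for the precedent they will set. Dutz, Shao, Blum and Cohen characterized the decision rules that such a litigator can induce when the lower court is a support vector machine, and showed that two cases always suffice. We give a simpler, self-contained proof. By convexity, any successful set of cases can be replaced by a pair of mirror images, and the whole characterization is the condition that the high court labels this pair as intended. The argument also corrects one endpoint in the original statement. When precedent can be overturned, a single enclosing simplex gives their bound of $2d+1$ cases in dimension $d$, and lowers it to $d+2$ outside one boundary situation.
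\end{abstract}

\section{Introduction}

A ruling by a high court binds the courts below it, so a litigant who picks cases carefully may shape how many later disputes are decided. Dutz, Shao, Blum and Cohen~\cite{DSBC} study this practice by treating the lower court as a learning algorithm trained on the high court's rulings. Which rules can a litigator make the lower court learn? How many cases does it take?

Their main theorem answers both questions when the high court uses a linear separator and the lower court uses a support vector machine (SVM). Its proof treats four obstructions one at a time: a right or obtuse angle between the litigator's goal and the high court's rule, a precedent on the boundary of the goal, a precedent that the goal misclassifies, and a precedent too close to a parallel goal. It then gives two constructions and identifies their support vectors.

In this paper we reverse the order of the argument. We first show that two cases suffice, before knowing which goals are achievable. The output of SVM bisects a segment joining an average of positive cases to an average of negative cases. The high court's two decision regions are convex, so it would give those averages the same labels, and \emph{the litigator could have brought the two averages instead}. All four obstructions and both constructions then reduce to one double inequality. The only fact about SVM that we need has a short elementary proof, which we include.

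The main proof is in Section~\ref{sec:svm}. We also reprove the other two theorems of~\cite{DSBC}, on selecting cases in one dimension (Section~\ref{sec:nn}) and on overturning precedent (Section~\ref{sec:overturn}). We discuss earlier work in Section~\ref{sec:related}, once the model is in place.

\section{Setting}

We recall the model of~\cite{DSBC} and fix notation.

\subsection{Model of the Legal System}

\textbf{Cases and Courts:} A case is a point of $\R^d$. The high court labels cases by a function $f^*:\R^d\to\{-1,+1\}$. Given a finite set $S$ of labeled precedents, the lower court applies the rule $\A(S)$, where $\A$ is a learning algorithm. Initially the precedent is a finite set $S_h$ of historical cases, labeled by $f^*$ except in Section~\ref{sec:overturn}.

\medskip\noindent
\textbf{The Strategic Litigator:} The litigator knows $f^*$, $\A$ and $S_h$, and has a goal function $g$. They bring finitely many cases, which are labeled by $f^*$ and added to the precedent.

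\subsection{Case Studies}

\begin{enumerate}
\item \textbf{Nearest neighbor on the line.} Here $d=1$, the functions $f^*$ and $g$ change sign finitely often, and $\A$ copies the label of the nearest precedent. Ties are broken by a fixed rule depending only on the tied precedents. With no precedent, the output is a fixed default rule.

\item \textbf{Linear separators in $d$ dimensions.} Here $f^*$ and $g$ are linear separators. A separator $h$ is described by its signed distance function $H(x)=w_h\cdot x+b_h$, with $\|w_h\|=1$. As in~\cite[Section 6.2]{DSBC}, $h(x)=+1$ exactly when $H(x)\ge0$. We write $F$ and $G$ for the signed distance functions of $f^*$ and $g$. The \emph{margin} of $h$ on $S$ is $\min_{(x,y)\in S}yH(x)$, or $+\infty$ if $S$ is empty. The algorithm $\A$ is SVM. It is defined on separable sets containing both labels, and returns the separator of largest margin.
\end{enumerate}

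\section{Related Work}\label{sec:related}

The closest work is~\cite{DSBC}, which contains the only earlier proofs we know of the three theorems below. The statements are theirs, apart from the endpoint correction and the bound $d+2$. Our one-dimensional algorithm is their dynamic program written as a shortest path computation. For overturning precedent we keep their plan, which is to use convex hulls to force every consistent separator to agree with $f^*$ on the historical cases. They carry it out with a planar construction, a reduction to the plane using points at infinity, and a separate construction for parallel goals. We work directly in $\R^d$ with finite points.

Lemma~\ref{lem:pair} is the classical description of SVM by the nearest points of two convex hulls; see Bennett and Bredensteiner~\cite{BB}, Crisp and Burges~\cite{CB}, and Keerthi et al.~\cite{KSBM}. Teaching a boundary to SVM with two mirror-image examples is also well known in machine teaching~\cite{LZ,ZSZR}, and~\cite{DSBC} uses such pairs to prove sufficiency. Our contribution is to observe that the nearest points are themselves a teaching pair available to the litigator, so that necessity requires no separate analysis.

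\section{Selecting cases in one dimension}\label{sec:nn}

Suppose that cases must come from a finite pool $P\subset\R$, and fix a distribution $\mathcal D$ on $\R$. For $X\subseteq P$, let $E(X)$ be the probability under $\mathcal D$ that the nearest neighbor rule disagrees with $g$ after the cases in $X$ are brought. Evaluating $E(X)$ takes one call to a nearest-neighbor oracle, which returns the rule, and one call to a discrepancy oracle, which returns its error.

\begin{theorem}[{\cite[Section 4.2]{DSBC}}]\label{thm:nn}
A set $X\subseteq P$ minimizing $E(X)$ can be found with $O(|P|^2)$ oracle calls.
\end{theorem}

The reason is that $E$ is determined by its values on sets of size at most two. The proof is in Appendix~\ref{app:nn} and is independent of the rest of the paper.

\section{Achieving goals in $d$ dimensions}\label{sec:svm}

We now turn to linear separators, and allow the litigator to bring any points of $\R^d$.

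\subsection{Which separators can the litigator induce?}

\begin{definition}
The goal $g$ is \emph{achievable} if $\A(S)=g$ for some finite set $S\supseteq S_h$ labeled by $f^*$.
\end{definition}

Let $\theta$ be the angle between $w_g$ and $w_{f^*}$. When $\theta=0$, let $\delta$ be the distance between the two boundaries. Equivalently, $\delta$ is the larger of the distances from the boundary of $g$ to the two decision regions of $f^*$.

\begin{theorem}[{\cite[Section 5.1]{DSBC}}, with one endpoint corrected]\label{thm:main}
A linear separator $g$ is achievable if and only if one of the following holds.
\begin{itemize}
\item[(a)] $0<\theta<90^\circ$, and no historical case lies on the boundary of $g$ or in the region where $f^*$ and $g$ disagree.
\item[(b)] $\theta=0$, and every historical case is at distance at least $\delta$ from the boundary of $g$, with strict inequality if $f^*$ labels that boundary positive.
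\end{itemize}
Every achievable goal can be achieved with two cases.
\end{theorem}

The clause about strict inequality is absent from~\cite{DSBC}; Section~\ref{sec:endpoint} shows that the statement is false without it. In what follows, $C_+(S)$ and $C_-(S)$ denote the convex hulls of the positive and negative cases of $S$.

\begin{lemma}\label{lem:pair}
Let $S$ be a finite set labeled by a linear separator and containing both labels. Then $\A(S)=h$ if and only if there are $z\in\R^d$ and $r>0$ such that
\[
H(z)=0,\qquad h\text{ has margin at least }r\text{ on }S,\qquad z\pm rw_h\in C_\pm(S).
\]
\end{lemma}

\begin{proof}
Suppose that $h,z,r$ satisfy these conditions, and let $h'$ also have margin at least $r$. Affine inequalities pass to convex hulls, so for both signs
\[
r\le \pm H'(z\pm rw_h)=r\,w_{h'}\cdot w_h\pm H'(z).
\]
The normals are unit vectors, so $w_{h'}=w_h$ and $H'(z)=0$. Thus $h'=h$, and $\A(S)=h$.

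For the converse it is now enough to find some separator satisfying the conditions. The hulls are compact and disjoint. Write a nearest pair as $z\pm rw\in C_\pm(S)$, with $\|w\|=1$ and $r>0$. Every $(x,y)\in S$ has $y\,w\cdot(x-z)\ge r$, since otherwise moving $z+yrw$ slightly toward $x$ would bring the pair closer. So the separator with signed distance $w\cdot(x-z)$ qualifies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma$ be the margin of $g$ on $S_h$. We claim that $g$ is achievable exactly when some $z$ with $G(z)=0$ and some real $r$ with $0<r\le\gamma$ satisfy
\begin{equation}\label{eq:key}
-r\cos\theta\ \le\ F(z)\ <\ r\cos\theta.
\end{equation}
Since $F(z\pm rw_g)=F(z)\pm r\cos\theta$, this inequality says that $f^*(z\pm rw_g)=\pm1$. If it holds, bringing these two cases achieves $g$, by the lemma. Conversely, if $S$ achieves $g$, take $z$ and $r$ from the lemma. Then $r\le\gamma$ because $S\supseteq S_h$, and $f^*(z\pm rw_g)=\pm1$ because the decision regions of $f^*$ are convex. This proves the claim, and shows that two cases suffice.

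It remains to read off when such $z$ and $r$ exist.
\begin{itemize}
\item If $\theta\ge90^\circ$, then \eqref{eq:key} is impossible.
\item If $0<\theta<90^\circ$, the boundaries meet and we may take $F(z)=0$. The only requirement is then $\gamma>0$, which is (a).
\item If $\theta=0$, then $F=G+c$ with $|c|=\delta$, and the requirement is $-\gamma\le c<\gamma$. In other words, $-yG(x)\le c<yG(x)$ for all $(x,y)\in S_h$. Condition (b) is the same inequality with $|G(x)|$ in place of $yG(x)$. The two are equivalent because either one forces $g(x)=f^*(x)$, and hence $yG(x)=|G(x)|$.\qedhere
\end{itemize}
\end{proof}

\subsection{Why is the endpoint correction needed?}\label{sec:endpoint}

On the line, let $f^*$ be positive on $[0,\infty)$, let $g$ be positive on $[1,\infty)$, and let $S_h=\{(2,+1)\}$. Then $\delta=1$ and no historical case is at distance less than $\delta$ from the boundary of $g$, so the condition stated in~\cite{DSBC} holds. However, SVM places its threshold midway between the largest negative case, which is below $0$, and the smallest positive case, which is at most $2$. The threshold is therefore always below $1$, and $g$ is not achievable. Under the opposite convention for boundary points, the mirror image of this example with the labels exchanged fails in the same way.

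\section{Extension: Overturning Precedent}\label{sec:overturn}

Now $S_h$ may contain \emph{outdated} cases, whose labels differ from those given by $f^*$. In the model of~\cite{DSBC}, when a new ruling makes the precedent inconsistent with every linear separator, the high court restores consistency by deleting a minimal set of outdated cases. We use only two features of this rule: nothing but outdated cases is deleted, and the precedent is separable after each ruling.

As in the proof in~\cite[Section 6.2]{DSBC}, we consider goals for which all historical cases, outdated or not, meet the conditions of Theorem~\ref{thm:main}. These conditions concern only the locations of the cases. Call an instance \emph{tight} if $\theta=0$ and some historical case is at distance exactly $\delta$ from the boundary of $g$.

\begin{theorem}\label{thm:overturn}
Suppose that (a) or (b) holds, with arbitrary labels on $S_h$. Then some set of at most $2d+1$ cases makes the lower court learn $g$, regardless of their order and of the high court's choice of deletions. If the instance is not tight, $d+2$ cases suffice.
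\end{theorem}

\begin{proof}
Let $X_+$ and $X_-$ be the historical locations that $f^*$ labels positive and negative. Take $\gamma,z,r$ as in the proof of Theorem~\ref{thm:main}, applied to the history relabeled by $f^*$, and put
\[
p=z+rw_g,\qquad q=z-rw_g,\qquad K=\{x:F(x)\ge0,\ G(x)\ge r\}.
\]
Then $X_+\cup\{p\}\subset K$ and $f^*(q)=-1$. Suppose first that the instance is not tight. We can arrange that
\begin{equation}\label{eq:ray}
F(x)<F(q)\quad\text{and}\quad G(x)<G(q)
\end{equation}
for all $x\in X_-$: under (a) take $F(z)=0$ and $r$ small, and under (b) take $\delta<r<\gamma$. Both $F$ and $G$ then increase along the ray from $x$ through $q$, so there is $x'\in K$ with $q\in[x,x']$.

\medskip\noindent
\textbf{Choosing the cases.} The finite set $Y=X_+\cup\{p\}\cup\{x':x\in X_-\}$ lies in a simplex contained in $K$. Indeed, choose affine coordinates $t_1,\dots,t_d$ in which $K$ is $\{t_1,t_2\ge0\}$ under (a), or $\{t_1\ge0\}$ under (b). Shift the remaining coordinates to be nonnegative on $Y$, and take the vertices $0,Me_1,\dots,Me_d$ with $M$ large. The litigator brings these $d+1$ vertices, which are labeled positive, together with $q$.

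\medskip\noindent
\textbf{Checking the outcome.} The final precedent $S$ contains all the new cases and is consistent with some separator $h$. By convexity, $h$ is positive on $Y$. It is negative at each $x\in X_-$, since otherwise it would be positive at $q\in[x,x']$. So $h$ agrees with $f^*$ at every historical location, and no outdated case survives. Consequently $g$ has margin at least $r$ on $S$. Since $p\in C_+(S)$ and $q\in C_-(S)$, Lemma~\ref{lem:pair} gives $\A(S)=g$.

\medskip\noindent
\textbf{Tight instances.} Here $r=\gamma=\delta$, and \eqref{eq:ray} fails only for points of $X_-$ in the hyperplane $L=\{G=-r\}$. Leave these points out when forming $Y$. In place of $q$, bring the $d$ vertices of a simplex in $L$ that contains both them and $q$. The vertices are labeled negative because $F$ is constant on $L$. Hence $h$ is negative at $q$ and at the omitted points, and the preceding paragraph applies with $(d+1)+d$ cases.
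\end{proof}

\section{Discussion}

Convexity is used in two directions. In Theorem~\ref{thm:main} it replaces many cases by two averages. In Theorem~\ref{thm:overturn} it lets a few extreme cases stand in for everything between them.

The first use does not require the litigator to have access to all of $\R^d$. If the historical and available cases are confined to a convex set, such as a box of admissible feature values, the two averages lie in that set as well. So two cases still achieve every achievable goal. For overturning precedent, we have not determined the smallest number of cases, and it would be interesting to know whether a litigator who observes each deletion can use fewer.

\begin{thebibliography}{9}

\bibitem{BB}
K.~P. Bennett and E.~J. Bredensteiner.
Duality and geometry in SVM classifiers.
In \emph{International Conference on Machine Learning}, 2000.

\bibitem{CB}
D.~J. Crisp and C.~J.~C. Burges.
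A geometric interpretation of $\nu$-SVM classifiers.
In \emph{Advances in Neural Information Processing Systems 12}, pages 244--250, 1999.

\bibitem{DSBC}
M.~Dutz, H.~Shao, A.~Blum, and A.~Cohen.
A machine learning theory perspective on strategic litigation.
In \emph{Foundations of Responsible Computing (FORC)}, LIPIcs 368, Article 19, 2026. arXiv:2506.03411.

\bibitem{KSBM}
S.~S. Keerthi, S.~K. Shevade, C.~Bhattacharyya, and K.~R.~K. Murthy.
A fast iterative nearest point algorithm for support vector machine classifier design.
\emph{IEEE Transactions on Neural Networks}, 11, 2000.

\bibitem{LZ}
J.~Liu and X.~Zhu.
The teaching dimension of linear learners.
\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1512.02181.

\bibitem{ZSZR}
X.~Zhu, A.~Singla, S.~Zilles, and A.~N. Rafferty.
An overview of machine teaching.
arXiv:1801.05927, 2018.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:nn}}\label{app:nn}

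\begin{proof}
Let $X\subseteq P$ have largest element $a$, and let $b\in P$ with $b>a$. At a point $x\le a$, adding $b$ changes nothing, because $a$ is strictly nearer. At a point $x>a$, the elements of $X\setminus\{a\}$ are irrelevant for the same reason. Hence
\[
E(X\cup\{b\})-E(X)=E(\{a,b\})-E(\{a\}).
\]
Form an acyclic graph on $P$ and a source $s$. For each $a\in P$ include an edge $s\to a$ of weight $E(\{a\})-E(\emptyset)$, and for each $a<b$ include an edge $a\to b$ of weight $E(\{a,b\})-E(\{a\})$. Paths starting at $s$, including the trivial path, correspond to subsets $X\subseteq P$. By the identity above, the path corresponding to $X$ has weight $E(X)-E(\emptyset)$. Computing the weights takes $O(|P|^2)$ oracle calls, and one left-to-right pass finds a lightest path in $O(|P|^2)$ further operations.
\end{proof}

\end{document}
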